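\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bfseries Every Uniquely Solvable Variational Inequality on a Planar Convex Body Admits a Monotone Pair}
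\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We prove a converse to the theory of monotone pairs for variational inequalities in two variables. Let $C\subset\R^2$ be a convex body and let $f$ be continuous. If $q\in f(x)+N_C(x)$ has a unique solution for every $q$, then $f+N_C$ forms a monotone pair with a homeomorphism of the plane. This kernel is built from two conformal maps and attains the best possible angle bound. If $f$ is Lipschitz continuous and has one-sided derivatives at the corners of $C$, then the solution map is Lipschitz continuous if and only if a bi-Lipschitz kernel makes the pair strongly monotone. The condition at the corners cannot be dropped, and both results fail in every dimension greater than two.
\end{abstract}

\paragraph{Keywords:} Monotonicity of pairs of operators, variational inequalities, warped resolvents, close-to-convex functions, proximal point algorithm.

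\paragraph{Mathematics Subject Classification (MSC 2020):} 47H05, 49J40, 49J53, 30C45.

\section{Introduction}

We are concerned with the inclusion
\begin{equation}\label{main}
q\in F(x):=f(x)+N_C(x),
\end{equation}
where $C\subset\R^n$ is a convex body, $N_C$ is its normal cone, $q$ is a parameter, and $f:C\to\R^n$ is continuous but possibly non-monotone. This variational inequality describes constrained critical points and Nash equilibria. Uniqueness and stability of its solutions are understood far beyond the monotone case, through $P$-functions \cite{MR}, strong regularity \cite{Rob80} and normal maps \cite{Rob92}; see \cite{FP}. The classical global convergence theory of the proximal point algorithm \cite{Roc}, on the other hand, rests on monotonicity.

Adly, Cojocaru and Le \cite{ACL} replaced the monotonicity of $F$ by that of a pair $(F,v)$, where $v$ is a single-valued map which we call a \emph{kernel}. Using the warped resolvents of B\`ui and Combettes \cite{BC}, Le, Dao and Th\'era \cite{LDT} studied an algorithm which, for \eqref{main}, reads
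\[
(\textbf{GPPA}):\qquad x_{k+1}=\big(\gamma(F-q)+v\big)^{-1}\big(v(x_k)\big),\qquad \gamma>0 .
\]
Under a range condition, it converges when the pair is monotone and $v$ is a homeomorphism. It converges linearly when the pair is strongly monotone and $v$ is bi-Lipschitz. The choice of $v$ is left open in \cite{LDT}. Le, Mazgouri and Th\'era \cite{LMT} have since constructed kernels for matrices, and local kernels for smooth maps near a point with invertible derivative. Further algorithms and stability results for a given monotone pair are in \cite{LMT2,LMoT}.

A strictly monotone pair forces \eqref{main} to have a unique solution for every $q$. A strongly monotone pair with a Lipschitz kernel forces this solution to be Lipschitz continuous in $q$. We ask the converse question:
\begin{center}
\emph{Does every well-posed variational inequality have a kernel?}
\end{center}
For a single-valued homeomorphism $F$ one can simply take $v=F$. For \eqref{main} there is no such choice, because a single map must be a kernel for $f$ and for $N_C$ simultaneously.

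Our first contribution is a positive answer in the plane, with no smoothness of $f$ or $C$ (Theorem \ref{t:top}). There is a homeomorphism $v$ that carries $C$ onto another convex body, preserves all normal cones, and makes $f\circ v^{-1}$ monotone. It is given by a formula, and no other kernel achieves a smaller worst-case angle between the increments of $f$ and of $v$.

Our second contribution concerns the hypotheses that give linear convergence in \cite{LDT}. Suppose that $f$ is Lipschitz continuous and has one-sided derivatives at the corners of $C$. We show that these hypotheses can then be met exactly when $F^{-1}$ is Lipschitz continuous (Theorem \ref{t:lip}). Counterexamples show that the dimension, the condition at the corners and the normal cone structure are all needed.

Two classical results are close to ours. The first says that a $2\times2$ $P$-matrix becomes positive definite after a positive diagonal scaling \cite{Cross}. In our language this treats linear $f$ on a rectangle. The second belongs to geometric function theory. Kaplan \cite{Kaplan} called a holomorphic function $\psi$ on the disc close-to-convex if $\re(\psi'/\varphi')>0$ for some convex univalent $\varphi$, which makes $(\psi,\varphi)$ a monotone pair. Lewandowski \cite{Lew} proved that these are the conformal maps onto domains whose complement is a union of non-crossing half-lines. The values of a uniquely solvable $F$ supply such half-lines for $f(C)$, and the core of Theorem \ref{t:top} is a version of the Kaplan--Lewandowski construction in which the normal cones and the angle are prescribed. We have not seen this connection made before. Theorem \ref{t:lip} needs a further construction, since the conformal kernel can fail to be bi-Lipschitz even for linear $f$.

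Section \ref{sec2} collects notation and standard facts. Section \ref{sec3} constructs the conformal kernel, and Section \ref{sec4} proves the two theorems. An application to games and the counterexamples are in Section \ref{sec5}. Section \ref{sec6} lists what remains open.

\section{Notations and background material}\label{sec2}

A \emph{convex body} is a compact convex set with nonempty interior. We write $P_C$ for the projection onto $C$, and $N_C(x)=\varnothing$ for $x\notin C$. Let $F:\R^n\rightrightarrows\R^n$ and $v:\R^n\to\R^n$. The pair $(F,v)$ is \emph{monotone}, and $v$ is a \emph{kernel} of $F$, if
\[
\ip{q-q'}{v(x)-v(x')}\ge0\qquad\text{whenever } q\in F(x),\ q'\in F(x').
\]
The pair is \emph{strictly monotone} if the inequality is strict for $x\ne x'$. It is \emph{strongly monotone} if $0$ can be replaced by $\alpha\|x-x'\|^2$ for some $\alpha>0$.

Unless stated otherwise, $F=f+N_C$. Since normal vectors can be scaled, $(F,v)$ is monotone if and only if $(f,v)$ is monotone on $C$ and
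\begin{equation}\label{normal}
\ip{\nu}{v(x)-v(x')}\ge0\qquad\text{for all } x,x'\in C,\ \nu\in N_C(x).
\end{equation}

We call $F$ \emph{uniquely solvable} if \eqref{main} has exactly one solution for every $q$. Robinson's normal map \cite{Rob92} is
\[
\Phi(y)=f(P_Cy)+y-P_Cy .
\]
The map $x\mapsto x+q-f(x)$ is a bijection from $F^{-1}(q)$ onto $\Phi^{-1}(q)$, with inverse $P_C$. As $\Phi-\Id$ is bounded, $\Phi$ has degree one and is onto. Thus \eqref{main} always has a solution, and unique solvability means that the values of $F$ are pairwise disjoint. In that case $\Phi$ is an orientation-preserving homeomorphism of $\R^n$ which extends $f$.

\begin{definition}
A homeomorphism $v$ of $\R^n$ is \emph{adapted} to $C$ if $C'=v(C)$ is a convex body and $N_C=N_{C'}\circ v$.
\end{definition}

An adapted map satisfies \eqref{normal}, and it gives
\begin{equation}\label{factor}
F=(M+N_{C'})\circ v,\qquad M:=f\circ v^{-1}:C'\to\R^n .
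\end{equation}

\begin{lemma}\label{l:ext}
Let $v:C\to C'$ be a homeomorphism of convex bodies with $N_{C'}(v(x))=N_C(x)$ for all $x\in C$. Then $v$ extends to an adapted homeomorphism of $\R^n$, which is bi-Lipschitz if $v$ is.
\end{lemma}

\begin{proof}
The maps $y\mapsto v(P_Cy)+y-P_Cy$ and $y\mapsto v^{-1}(P_{C'}y)+y-P_{C'}y$ are inverse to each other, and projections are nonexpansive.
\end{proof}

We identify $\R^2$ with $\CC$, denote the open unit disc by $\D$, and put
\[
S[a,b]=\{re^{i\omega}: r\ge0,\ a\le\omega\le b\}.
\]
An \emph{angle function} is a nondecreasing $\theta:\R\to\R$ such that $\theta(t+2\pi)=\theta(t)+2\pi$ and all jumps are smaller than $\pi$. By compactness, there are $\rho>0$ and $\beta\in(0,1)$ such that
\begin{equation}\label{short}
\theta(t'+)-\theta(t-)\le\beta\pi\qquad\text{for } 0\le t'-t\le\rho .
\end{equation}
Every positively oriented $2\pi$-periodic parametrization $x(t)$ of the boundary of a planar convex body has an angle function, its \emph{normal angle}, for which
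\[
N_C(x(t))=S[\theta(t-),\theta(t+)].
\]
The jumps of $\theta$ correspond to the \emph{corners} of $C$. We write $u_\theta$ for the Poisson integral on $\D$ of the bounded periodic function $\theta(t)-t$.

Finally, we recall two facts on conformal maps. A conformal map of $\D$ onto a Jordan domain extends to a homeomorphism of the closures (Carath\'eodory; see \cite[Chapter 2]{Pom}). A holomorphic $\varphi$ with $\varphi'\ne0$ and $\re(1+z\varphi''/\varphi')>0$ on $\D$ is injective and has convex image \cite[Section 2.5]{Duren}.

\section{Conformal Kernels}\label{sec3}

In this section $n=2$. For uniquely solvable $F$, define
\begin{equation}\label{mu}
\mu=\inf_{x,x'\in C,\ x\ne x'}\frac{\dist(F(x),F(x'))}{\|f(x)-f(x')\|}\in[0,1],\qquad \delta=\arcsin\mu .
\end{equation}
We first express the disjointness of the values as a restriction on the chords of $f(\partial C)$.

\begin{lemma}\label{l:chord}
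Let $F$ be uniquely solvable, and let $x(t)$ parametrize $\partial C$ with normal angle $\theta$. If $t<t'$ and $\theta(t'-)-\theta(t+)<\pi$, then $f(x(t'))-f(x(t))$ has an argument in
\[
[\theta(t+)+\delta,\ \theta(t'-)+\pi-\delta].
\]
\end{lemma}

\begin{proof}
Put $d=f(x(t'))-f(x(t))$, $\theta_1=\theta(t+)$, $\theta_2=\theta(t'-)$ and $K=\R_+e^{i\theta_1}-\R_+e^{i\theta_2}$. Since $K\subset N_C(x(t))-N_C(x(t'))$, we have
\[
d\notin K\qquad\text{and}\qquad \dist(d,K)\ge\mu\|d\|.
\]
If $\theta_1<\theta_2$, then $K=S[\theta_2-\pi,\theta_1]$ and the claim follows.

If $\theta_1=\theta_2$, then $K$ is the line $\R\nu$ with $\nu=e^{i\theta_1}$, and it remains to show that $\ip{d}{i\nu}>0$. Both points lie on the face $[a,b]$ of $C$ with normal $\nu$, where $b-a$ is a positive multiple of $i\nu$. The function $\ip{f}{i\nu}$ is injective on this face, since otherwise two of the half-lines $f(x)+\R_+\nu$ would meet. So it is strictly increasing or strictly decreasing.

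Suppose that it decreases. Then $f(b)-f(a)$ has an argument in $(\theta_1-\pi,\theta_1)$. Let $b_\eps$ be a point of $C$ with normal $e^{i(\theta_1+\eps)}$. As $\eps\downarrow0$ we have $b_\eps\to b$. Hence, for small $\eps$,
\[
f(b_\eps)-f(a)\in S[\theta_1+\eps-\pi,\theta_1]\subset N_C(a)-N_C(b_\eps).
\]
Thus $F(a)$ meets $F(b_\eps)$, a contradiction.
\end{proof}

The next lemma passes from boundary chords to interior derivatives. The difference quotient in its proof is a standard device in the study of boundary tangents; see \cite[Chapter 3]{Pom}.

\begin{lemma}\label{l:arg}
Let $\psi$ be continuous and injective on $\overline\D$ and holomorphic on $\D$. Let $\theta$ be an angle function and $0\le a\le\pi/2$. Suppose that, for all sufficiently small $\eps>0$ and all $t$, the chord $\psi(e^{i(t+\eps)})-\psi(e^{it})$ has an argument in
\[
I_\eps(t)=\Big[\theta(t-)+\frac\pi2-a,\ \theta((t+\eps)+)+\frac\pi2+a\Big].
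\]
Then a continuous branch of $\arg\psi'$ satisfies $|\arg\psi'-u_\theta|\le a$ on $\D$.
\end{lemma}

\begin{proof}
The function
\[
Q_\eps(z)=\frac{\psi(e^{i\eps}z)-\psi(z)}{(e^{i\eps}-1)z},\qquad Q_\eps(0)=\psi'(0),
\]
is holomorphic on $\D$, and continuous and zero-free on $\overline\D$. A branch of $\arg Q_\eps$ is therefore the Poisson integral of its boundary values. Moreover,
\[
\omega(t)=\arg Q_\eps(e^{it})+t+\frac\pi2+\frac\eps2
\]
is a continuous argument of the chord.

The map $t\mapsto I_\eps(t)$ has closed graph, and by \eqref{short} its values have length less than $2\pi$ when $\eps\le\rho$. Hence the sets $\{t:\omega(t)-2\pi k\in I_\eps(t)\}$, $k\in\mathbb Z$, form a locally finite partition of $\R$ into closed sets. One of them is $\R$. After changing the branch, we obtain for almost every $t$
\[
\theta(t)-t-a\le \arg Q_\eps(e^{it})+\frac\eps2\le\theta(t+\eps)-t+a .
\]
Take Poisson integrals and let $\eps\downarrow0$. We have $Q_\eps\to\psi'$ locally uniformly. The chosen branches are uniformly bounded, so a subsequence converges to a branch of $\arg\psi'$. Dominated convergence gives the result.
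\end{proof}

The following is the classical Schwarz--Christoffel representation of convex maps. We include a proof because we need the normal cone at every boundary point.

\begin{proposition}\label{p:SC}
Let $\theta$ be an angle function. For a suitable constant $c$ with $|c|=1$, the function $\varphi$ defined by $\varphi(0)=0$ and
\begin{equation}\label{SC}
\varphi'(z)=c\exp\Big(-\frac1\pi\int_{[0,2\pi)}\log(1-ze^{-it})\,d\theta(t)\Big)
\end{equation}
satisfies $\arg\varphi'=u_\theta$. It extends to a homeomorphism of $\overline\D$ onto a convex body $C'$, and $N_{C'}(\varphi(e^{it}))=S[\theta(t-),\theta(t+)]$ for all $t$.
\end{proposition}

\begin{proof}
Differentiation gives
\[
1+\frac{z\varphi''(z)}{\varphi'(z)}=\frac1{2\pi}\int_{[0,2\pi)}\frac{e^{it}+z}{e^{it}-z}\,d\theta(t).
\]
The real part is positive, so $\varphi$ is injective with convex image. The same identity shows that the harmonic functions $\arg\varphi'$ and $u_\theta$ have the same angular derivative. Their difference is radial, hence constant, and we choose $c$ to make it zero.

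Splitting the integral in \eqref{SC} at the arc of length $\rho$ centered at $z/|z|$, we get $|\varphi'(z)|=O((1-|z|)^{-\beta})$ from \eqref{short}. Thus $\varphi(\D)$ is bounded, and Carath\'eodory's theorem gives the extension.

Let $\vartheta$ be the normal angle of $t\mapsto\varphi(e^{it})$. The direction of a short chord of a convex curve lies between the tangent directions at its ends. So Lemma \ref{l:arg} applies to $\varphi$ and $\vartheta$ with $a=0$, and $u_\vartheta-u_\theta$ is a constant in $2\pi\mathbb Z$. Up to this constant, $\vartheta=\theta$ almost everywhere, and hence their one-sided limits agree everywhere.
\end{proof}

\begin{definition}\label{d:kernel}
Let $F$ be uniquely solvable, so that $f(C)=\Phi(C)$ is a closed Jordan domain. Let $\psi:\overline\D\to f(C)$ be a Riemann map. Since $\Phi$ preserves orientation, $x(t)=f^{-1}(\psi(e^{it}))$ is a positively oriented parametrization of $\partial C$. Let $\theta$ be its normal angle and let $\varphi$ be given by \eqref{SC}. The \emph{conformal kernel} of $F$ is
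\[
v=\varphi\circ\psi^{-1}\circ f\qquad\text{on } C.
\]
By Proposition \ref{p:SC} it preserves normal cones. We extend it to an adapted homeomorphism of $\R^2$ by Lemma \ref{l:ext}.
\end{definition}

\begin{remark}
If $C$ is a polygon with vertices $c_j$ and exterior angles $\alpha_j$, then \eqref{SC} becomes $\varphi'(z)=c\prod_j(1-z/z_j)^{-\alpha_j/\pi}$ with $z_j=\psi^{-1}(f(c_j))$. In all cases, $\varphi$ and $\psi$ are computed from the values of $f$ on $\partial C$ alone.
\end{remark}

\section{Main Results}\label{sec4}

Throughout this section, $C\subset\R^2$ is a convex body and $f:C\to\R^2$ is continuous. We begin by describing all uniquely solvable problems.

\begin{theorem}\label{t:top}
The following are equivalent:
\begin{enumerate}
\item $F=f+N_C$ is uniquely solvable.
\item There is an adapted homeomorphism $v$ such that, in \eqref{factor}, either $M$ is strictly monotone, or $C'$ is strictly convex and $M(y)=i\lambda y+b$ with $\lambda\in\R\setminus\{0\}$ and $b\in\CC$.
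\end{enumerate}
In this case $v$ can be taken to be the conformal kernel. The pair $(F,v)$ is then monotone, and with $\mu$ as in \eqref{mu},
\begin{equation}\label{angle}
\ip{f(x)-f(x')}{v(x)-v(x')}\ge\mu\,\|f(x)-f(x')\|\,\|v(x)-v(x')\|\qquad(x,x'\in C).
\end{equation}
No injective kernel of $F$ satisfies \eqref{angle} with a larger constant.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): Use the notation of Definition \ref{d:kernel}. By Lemma \ref{l:chord}, the hypothesis of Lemma \ref{l:arg} holds for $\psi$ with $a=\pi/2-\delta$. Since $u_\theta=\arg\varphi'$, the derivative of $M=\varphi\text{-}$reparametrized Riemann map, namely $M=\psi\circ\varphi^{-1}$, takes its values in the closed convex cone $S[-a,a]$. Integration along segments gives
\[
\frac{M(y)-M(y')}{y-y'}\in S[-a,a]
\]
for distinct interior points of $C'$, and by continuity for all distinct $y,y'\in C'$. As $\cos a=\mu$, this is \eqref{angle}. Together with \eqref{normal}, it shows that $(F,v)$ is monotone.

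The harmonic function $\re M'\ge0$ is either positive or identically zero. We first note that if distinct $y,y'$ lie on a segment of $\partial C'$ with normal $\nu$, then
\begin{equation}\label{edge}
\ip{M(y)-M(y')}{y-y'}\ne0 .
\end{equation}
Indeed, otherwise $M(y)-M(y')\in\R\nu$, and the half-lines $M(y)+\R_+\nu$ and $M(y')+\R_+\nu$ would meet.

Suppose that $\re M'>0$. Integration gives $\ip{M(y)-M(y')}{y-y'}>0$ whenever the open segment $(y,y')$ lies in the interior of $C'$, and \eqref{edge} covers the other pairs. So $M$ is strictly monotone. If instead $\re M'\equiv0$, then $M(y)=i\lambda y+b$ with real $\lambda\ne0$, and \eqref{edge} shows that $\partial C'$ contains no segment.

(ii)$\Rightarrow$(i): This is clear if $M$ is strictly monotone. In the other case, suppose that $M(y)+\nu=M(y')+\nu'$ with $y\ne y'$, $\nu\in N_{C'}(y)$ and $\nu'\in N_{C'}(y')$. Then $\ip{\nu}{y-y'}+\ip{\nu'}{y'-y}=0$, and both terms are nonnegative. Strict convexity gives $\nu=\nu'=0$, contradicting the injectivity of $M$.

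Finally, let an injective kernel $w$ satisfy \eqref{angle} with a constant $\mu'$. For $q\in F(x)$ and $q'\in F(x')$, condition \eqref{normal} yields
\[
\|q-q'\|\,\|w(x)-w(x')\|\ge\ip{f(x)-f(x')}{w(x)-w(x')}\ge\mu'\|f(x)-f(x')\|\,\|w(x)-w(x')\| .
\]
Hence $\mu'\le\mu$.
\end{proof}

\begin{remark}
The second alternative in (ii) cannot be removed. Let $f(x)=ix$ on the closed unit disc and let $v$ be any kernel of $F$. Let $h(t)$ be the support function of $v(C)$ at $e^{it}$. By \eqref{normal}, $h$ is finite and $h'(t)=\ip{v(e^{it})}{ie^{it}}$ almost everywhere. Strict monotonicity at the points $\pm e^{it}$ would give $h'(t)+h'(t+\pi)>0$, which is impossible for a periodic Lipschitz function.
\end{remark}

For strong monotonicity we use the following condition.

\medskip
\noindent\textbf{Assumption 1:} The map $f$ is Lipschitz continuous, and at every corner of $C$ the restriction of $f$ to $\partial C$ has both one-sided derivatives with respect to arc length.
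\medskip

This covers all Lipschitz maps when $C$ has no corners. For arbitrary $C$ it covers all maps that are Lipschitz continuous and directionally differentiable near $C$.

\begin{theorem}\label{t:lip}
Under Assumption 1, the following are equivalent:
\begin{enumerate}
\item $F^{-1}$ is single-valued and Lipschitz continuous.
\item $(F,v)$ is strongly monotone for some Lipschitz continuous $v$.
\item $(F,v)$ is strongly monotone for some adapted bi-Lipschitz homeomorphism $v$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (iii) implies (ii), and (ii) implies (i) by the Cauchy--Schwarz inequality. Assume (i). Then $f$ is bi-Lipschitz and $\delta>0$. We shall modify the conformal kernel on $\partial C$ and then extend it.

After a dilation, $\partial C$ has an arc length parametrization $x(s)$ of period $2\pi$, with normal angle $\theta$ and unit tangent $\tau=ie^{i\theta}$. On the boundary of a convex body, arc length distance is comparable to Euclidean distance. For a finite nonatomic measure $m$ on $\R/2\pi\mathbb Z$, put
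\[
b_m(s)=\int_0^s\tau\,dm .
\]
The conformal kernel preserves normal cones, hence tangent directions. So on $\partial C$ it equals $b_{m_0}$ up to a constant, where $m_0$ is the pullback of arc length from the image curve. This measure is nonatomic and has full support. We construct a measure $m$ whose density lies between two positive constants, such that $\int\tau\,dm=0$ and, for some $c>0$,
\begin{equation}\label{goal}
\ip{b_m(s')-b_m(s)}{f(x(s'))-f(x(s))}\ge c\,\|x(s')-x(s)\|^2\qquad\text{for all } s,s'.
\end{equation}

\emph{Step 1: Flat arcs.} Call an arc $(s,s')$ \emph{flat} if $\theta(s'-)-\theta(s+)\le\delta/2$. On such an arc, Lemma \ref{l:chord} gives
\begin{equation}\label{flat}
\ip{\tau(\sigma)}{f(x(s'))-f(x(s))}\ge\sin(\delta/2)\,\|f(x(s'))-f(x(s))\|\qquad(s<\sigma<s').
\end{equation}
Let $Z\subset\R/2\pi\mathbb Z$ be the finite set where $\theta$ jumps by at least $\delta/4$. For small $r>0$, every open arc of length at most $r$ that misses $Z$ is flat, and the arcs $[z-r,z+r]$, $z\in Z$, are disjoint. Let $E$ be the complement of their union.

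For a unit vector $\xi$, the integral $\int_E\max\{\ip{\xi}{\tau},0\}\,ds$ is at least the width of $C$ in direction $\xi$ minus $2r|Z|$. For small $r$ it is therefore positive for all $\xi$. The convex cone of vectors $\int_E\tau w\,ds$, with $w\ge0$ bounded, then lies in no half-plane, so it equals $\R^2$. Representing the four vectors $\pm1,\pm i$, we see that
\begin{equation}\label{close}
\text{every } \zeta\in\R^2 \text{ equals } \textstyle\int_E\tau w\,ds \text{ for some } w \text{ with } 0\le w\le c_E\|\zeta\| .
\end{equation}

\emph{Step 2: An inequality at each corner.} Consider a point of $Z$, which we take to be $0$. Put $\tau_1=\tau(0+)$ and $\tau_2=\tau(0-)$. For $0<s,t\le r$, let
\[
d(s,t)=f(x(s))-f(x(-t)),\qquad g(s)=m([0,s]),\qquad h(t)=m([-t,0]).
\]
Then $\|d(s,t)\|$ is comparable to $s+t$, and
\begin{equation}\label{err}
\|b_m(s)-b_m(-t)-g(s)\tau_1-h(t)\tau_2\|\le\eps(r)\,(g(s)+h(t)),
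\end{equation}
where $\eps(r)\to0$ as $r\to0$, independently of $m$. Consider the condition
\begin{equation}\label{star}
\ip{g(s)\tau_1+h(t)\tau_2}{d(s,t)}\ge\kappa\,(g(s)+h(t))(s+t)\qquad(0<s,t\le r).
\end{equation}
Since the jump of $\theta$ is less than $\pi$, the norm $\|g\tau_1+h\tau_2\|$ is comparable to $g+h$. By \eqref{angle} and \eqref{err}, there is $\kappa>0$ such that the functions $(g_0,h_0)$ belonging to $m_0$ satisfy \eqref{star} for all small $r$.

We claim that \eqref{star} also has a linear solution. By Assumption 1, $d(s,t)=sp_1+tp_2+o(s+t)$ for some vectors $p_1,p_2$. Put $a_{jl}=\ip{\tau_j}{p_l}$. Passing to the limit in \eqref{flat} gives $a_{11},a_{22}>0$. We seek $\lambda_1,\lambda_2>0$ for which
\begin{equation}\label{form}
\lambda_1s(a_{11}s+a_{12}t)+\lambda_2t(a_{21}s+a_{22}t)>0\qquad\text{on }\R_+^2\setminus\{0\}.
\end{equation}
If $a_{21}\ge0$, take $\lambda_2=1$ and $\lambda_1$ small. The case $a_{12}\ge0$ is symmetric.

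Suppose that $a_{12},a_{21}<0$. Passing to the limit in Lemma \ref{l:chord} shows that, for $s,t>0$, the nonzero vector $sp_1+tp_2$ has an argument in $(\theta(0-),\theta(0+)+\pi)$. It thus has positive inner product with $\tau_1$ or with $\tau_2$. For $(s,t)=(-a_{12},a_{11})$ the first product vanishes, so the second gives $a_{11}a_{22}>a_{12}a_{21}$. With $\lambda_1=-a_{21}$ and $\lambda_2=-a_{12}$, the form in \eqref{form} is then positive definite.

After decreasing $\kappa$, both $(g_0,h_0)$ and $(\lambda_1s,\lambda_2t)$ satisfy \eqref{star} for all small $r$, at every point of $Z$. We now fix $r$ so small that, in addition,
\begin{equation}\label{rfix}
\eps(r)\|d(s,t)\|\le\frac\kappa4(s+t).
\end{equation}

\emph{Step 3: Truncation.} For fixed $(s,t)$, condition \eqref{star} says that the ratio $g(s)/h(t)$ lies in a certain interval. For two pairs of positive numbers, the ratio of their componentwise minima lies between their ratios, and so does the ratio of their maxima. Hence, for $\Lambda>1$, the functions
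\[
g_1(s)=\max\Big\{\frac{\lambda_1s}\Lambda,\min\{g_0(s),\Lambda\lambda_1s\}\Big\},\qquad
h_1(t)=\max\Big\{\frac{\lambda_2t}\Lambda,\min\{h_0(t),\Lambda\lambda_2t\}\Big\}
\]
satisfy \eqref{star}. They are continuous, strictly increasing and zero at $0$. They agree with $g_0,h_0$ outside a neighborhood of $0$ which shrinks to $\{0\}$ as $\Lambda\to\infty$. Making this change at each point of $Z$ defines a nonatomic measure $m_1$, and $m_1\to m_0$ in total variation as $\Lambda\to\infty$.

\emph{Step 4: Averaging and closing.} Fix a large $\Lambda$ and let $\eta>0$. Divide each arc $[z-r,z+r]$ at the points $z\pm r(1+\eta)^{-j}$, $j\ge0$, and divide $E$ into finitely many arcs of length at most $\eta$. Spread the $m_1$-mass of each piece uniformly over that piece, and add $\eta\,ds$. Call the result $m_2$. Its density is at least $\eta$, and it is bounded because $g_1(s)\le\Lambda\lambda_1s$ and $h_1(t)\le\Lambda\lambda_2t$.

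By the intermediate value theorem, the corner functions of $m_2$ are
\[
g_2(s)=g_1(\tilde s)+\eta s,\qquad h_2(t)=h_1(\tilde t)+\eta t,
\]
with $\tilde s,\tilde t\in(0,r]$, $|\tilde s-s|\le\eta s$ and $|\tilde t-t|\le\eta t$. The linear lower bounds on $g_1,h_1$ give $g_2(s)=(1+O(\eta))g_1(\tilde s)$ and $h_2(t)=(1+O(\eta))h_1(\tilde t)$, uniformly in $s,t$. Also $d(s,t)-d(\tilde s,\tilde t)=O(\eta)(s+t)$. So for small $\eta$, the pair $(g_2,h_2)$ satisfies \eqref{star} with $\kappa/2$.

As $\eta\to0$, the distribution function of $m_2$ converges uniformly to that of $m_1$. Since $\tau$ has bounded variation, $b_{m_2}\to b_{m_1}$ uniformly on $[0,2\pi]$. By choosing first $\Lambda$ and then $\eta$, we can thus make $b_{m_2}$ as close to $b_{m_0}$ as we wish. In particular, $\int\tau\,dm_2$ is as small as we wish. By \eqref{close}, adding a small bounded density on $E$ gives a measure $m$ with $\int\tau\,dm=0$. Its corner functions are still $g_2,h_2$, and $b_m$ is still arbitrarily close to $b_{m_0}$.

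\emph{Step 5: Proof of \eqref{goal}.} For points at arc length distance at least $r$, the left side of \eqref{goal} with $m_0$ in place of $m$ has a positive minimum, by \eqref{angle} and compactness. The same holds for $m$ when $b_m$ is close enough to $b_{m_0}$. For a shorter arc that misses $Z$, integrate \eqref{flat} and use that the density is at least $\eta$. For a shorter arc $(-t,s)$ around a point of $Z$, the estimates \eqref{err}, \eqref{rfix} and \eqref{star} with $\kappa/2$ bound the left side from below by
\[
\frac\kappa4\,(g_2(s)+h_2(t))(s+t)\ge\frac{\kappa\eta}4(s+t)^2 .
\]
This proves \eqref{goal}.

\emph{Step 6: Extension.} The closed curve $b_m$ has tangent angle $\theta+\pi/2$, and its speed lies between two positive constants. It is therefore the boundary of a convex body $C'$ with normal angle $\theta$, and $x(s)\mapsto b_m(s)$ is bi-Lipschitz. By \eqref{goal}, the map $M_0:b_m(s)\mapsto f(x(s))$ is strongly monotone and Lipschitz continuous on $\partial C'$. So $\Id-\lambda M_0$ has Lipschitz constant less than $1$ for a small $\lambda>0$.

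By Kirszbraun's theorem \cite{Kir}, this map has an extension $R:\R^2\to\R^2$ with the same Lipschitz constant. Then $M=(\Id-R)/\lambda$ is a strongly monotone bi-Lipschitz homeomorphism of $\R^2$ which extends $M_0$. It maps $\partial C'$ onto $f(\partial C)$, hence $C'$ onto $f(C)$. Thus $v=M^{-1}\circ f$ is a bi-Lipschitz map of $C$ onto $C'$ with $v(x(s))=b_m(s)$. It preserves normal cones, and $(f,v)$ is strongly monotone on $C$. Lemma \ref{l:ext} and \eqref{normal} give (iii).
\end{proof}

The kernels just constructed meet the hypotheses of the convergence theory of \cite{LDT}.

\begin{corollary}\label{c:alg}
Let $F$ be uniquely solvable, $q\in\R^2$ and $\gamma>0$.
\begin{enumerate}
\item With the conformal kernel, $(\textbf{GPPA})$ is well defined and converges to $F^{-1}(q)$ from every starting point.
\item If Assumption 1 holds and $F^{-1}$ is Lipschitz continuous, then with the kernel of Theorem \ref{t:lip}(iii) the convergence is $R$-linear. For small $\gamma$ and $x_0\in C$, the same is true of
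\[
v(x_{k+1})=P_{C'}\big(v(x_k)-\gamma(f(x_k)-q)\big).
\]
\end{enumerate}
In both cases the kernel is independent of $q$.
\end{corollary}

\begin{proof}
The operator $A=M+N_{C'}-q$ is monotone, and $\Id+\gamma A$ is onto by the existence argument of Section \ref{sec2}. So $A$ is maximally monotone. By \eqref{factor}, $y_k=v(x_k)$ satisfies $y_{k+1}=(\Id+\gamma A)^{-1}y_k$. Now (i) follows from \cite[Theorem 1]{Roc} and the continuity of $v^{-1}$.

In (ii), $M$ is strongly monotone and Lipschitz continuous. Hence $(\Id+\gamma A)^{-1}$ is a contraction, and so is $P_{C'}\circ(\Id-\gamma(M-q))$ on $C'$ for small $\gamma$. It remains to apply the Lipschitz map $v^{-1}$.
\end{proof}

\section{Applications and Counterexamples}\label{sec5}

\subsection{Two-Player Games}

Suppose that each of two players chooses a number in a compact interval and has a cost which is continuously differentiable and convex in that number. The Nash equilibria then solve \eqref{main} with $q=0$ on a rectangle. A standard condition for uniqueness is that $f$ be a $P$-function \cite{MR}, that is,
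\[
\max_j\,(x_j-x_j')(f_j(x)-f_j(x'))>0\qquad\text{for } x\ne x'.
\]
On a box, adding normal vectors can only increase each of these products, so $F$ is uniquely solvable. A convex body with the same normal cones as a rectangle is a rectangle, and so is not strictly convex. Theorem \ref{t:top} therefore gives a nonlinear form of the diagonal scaling of $2\times2$ $P$-matrices.

\begin{corollary}
Let $f$ be a continuous $P$-function on a rectangle $C$ with sides parallel to the axes. There is a homeomorphism $v$ of $C$ onto another such rectangle, sending each side to the corresponding side, for which $f\circ v^{-1}$ is strictly monotone.
\end{corollary}

The next game shows that nonlinear kernels are needed, and that the derivatives in Assumption 1 cannot be omitted. We write $e_j$ for the standard basis vectors.

\begin{example}
Let $\chi$ be the indicator function of $\bigcup_{j\ge0}[2^{-2j-1},2^{-2j}]$. Put $p_1(u)=\int_0^u\chi$ and $p_2(u)=u-p_1(u)$. On $C=[0,1]^2$ define the Lipschitz map
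\[
f_j(x)=x_j+9p_j(x_1+x_2),\qquad j=1,2 .
\]
Let $x\ne x'$ and $x_1+x_2\ge x_1'+x_2'$. Then $x_j-x_j'=\|x-x'\|_\infty$ for some $j$. As $p_j$ is nondecreasing, $q_j-q_j'\ge\|x-x'\|_\infty$ for all $q\in F(x)$ and $q'\in F(x')$. So $F^{-1}$ is single-valued and Lipschitz continuous.

Let $v$ be any kernel, normalized by $v(0)=0$. By \eqref{normal}, $v(se_1)=g(s)e_1$ and $v(te_2)=h(t)e_2$ with $g,h\ge0$. Monotonicity of $(f,v)$ at these two points reads
\[
g(s)\big(s+9p_1(s)-9p_1(t)\big)+h(t)\big(t+9p_2(t)-9p_2(s)\big)\ge0 .
\]
Taking $s=2^{-2j-1}$ with $t=2s$, and then with $t=s/2$, we obtain $g(s)\le h(2s)/4$ and $h(s/2)\le g(s)/4$. Hence $h(4^{-j})\le16^{-j}h(1)$, and every affine kernel is constant. Strong monotonicity at $te_2$ and $0$ would require $h(t)\ge\alpha t/10$. So no kernel makes $(F,v)$ strongly monotone.
\end{example}

\subsection{Higher Dimensions}

In the next two examples, $f$ is smooth and $F^{-1}$ is single-valued and Lipschitz continuous. Nevertheless $F$ has no injective kernel, not even a discontinuous one.

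\begin{example}
Let $n\ge3$ and $C=[0,1]^n$. Put $f_j(x)=x_j+3x_{j+1}$ for $j=1,2,3$, with these indices read cyclically, and $f_j(x)=x_j$ for $j>3$. All principal minors of this matrix equal $1$ or $28$. It is thus a $P$-matrix, so $\max_jx_jf_j(x)\ge c\|x\|^2$ for some $c>0$ (see \cite{FP}), and $F^{-1}$ is single-valued and Lipschitz continuous.

Let $v$ be a kernel with $v(0)=0$. By \eqref{normal}, $v(e_j)=a_je_j$ with $a_j\ge0$. Monotonicity at $e_j$ and $e_{j+1}$ gives $a_{j+1}\ge2a_j$ cyclically for $j=1,2,3$. Hence $a_1=0$ and $v(e_1)=v(0)$.
\end{example}

The failure does not depend on the presence of corners.

\begin{example}
Let $C$ be the unit ball of $\CC\times\R$ and $f(w,u)=(e^{i\omega(|w|)}w,u)$. Here $\omega$ is smooth with values in $[0,5\pi/6]$, equals $5\pi/6$ near $0$, vanishes on $[\eta,\infty)$, and satisfies $|r\omega'(r)|\le\eta$, where $\eta$ is small.

We have $\det Df=1$. For a unit vector $\nu$, let $A_\nu$ be the compression of $Df(\nu)$ to $\nu^\perp$. It is within $O(\eta)$ of a rotation through an angle of at most $5\pi/6$, so $\det(A_\nu+t\Id)>0$ for all $t\ge0$. The exterior Jacobian of $\Phi$ at $(1+t)\nu$ has determinant $(1+t)^{-2}\det(A_\nu+t\Id)$. On the sphere, the two one-sided Jacobians differ by a matrix of rank at most one, so their convex combinations also have positive determinant. By Clarke's inverse function theorem \cite{Clarke}, $\Phi$ is locally bi-Lipschitz. It is proper, hence a homeomorphism, and $D\Phi\to\Id$ at infinity. So $F^{-1}=P_C\circ\Phi^{-1}$ is Lipschitz continuous.

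Let $v$ be a kernel. Choose $r>0$ with $\omega(r)=5\pi/6$, and put $x_j=(ri^j,\sqrt{1-r^2})$ for $j\in\mathbb Z/4\mathbb Z$. Let $w_j\in\CC$ be the first component of $v_j=v(x_j)$, and let $W=\sum_ji^{-j}w_j$. Then
\begin{align*}
\sum_j\ip{x_j}{v_j-v_{j\pm1}}&=r(\re W\pm\im W),\\
\sum_{j=0,1}\ip{f(x_j)-f(x_{j+2})}{v_j-v_{j+2}}&=r(\im W-\sqrt3\,\re W).
\end{align*}
Every term on the left is nonnegative. This forces $W=0$, so every term vanishes. By \eqref{normal}, $v_0$ then maximizes $\ip{x_j}{\cdot}$ over $v(C)$ for $j=-1,0,1$. Let $x$ be a unit vector which is a strictly positive combination of these three linearly independent vectors. Since $\ip{x}{v(x)-v_0}\ge0$, we get $v(x)=v(x_0)$.
\end{example}

\subsection{Other Set-Valued Operators in the Plane}

Convex values and a Lipschitz continuous inverse do not suffice, even in the plane. We use the familiar pinwheel tiling.

\begin{example}
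The square $K_0=[-1,1]^2$ and the rectangles $K_j=i^j([1,3]\times[-1,3])$, $j=1,\dots,4$, tile $[-3,3]^2$. Suppose that vectors $v_0=0,v_1,\dots,v_4$ satisfy
\[
\ip{v_j-v_l}{p-p'}\ge0\qquad\text{for all } p\in K_j,\ p'\in K_l .
\]
Then $v_j-v_l$ is orthogonal to any segment shared by $K_j$ and $K_l$. So $v_1$ is vertical, while $v_4$ and $v_1-v_4$ are horizontal. Hence $v_1=0$, and by symmetry all $v_j$ vanish. By normalization and compactness, this conclusion persists when each $K_j$ is shrunk slightly about its center $c_j$ to a rectangle $K_j'$.

Choose $\eps>0$ so that the $\eps$-neighborhoods of the $K_j'$ are disjoint. Put
\[
H(p)=c_j+\eps^{-1}\dist(p,K_j')\,(p-c_j)
\]
on the $j$th neighborhood, and $H(p)=p$ elsewhere. Then $H$ is Lipschitz continuous and onto. The operator $F=H^{-1}$ satisfies $F(c_j)=K_j'$ and is single-valued elsewhere. Every kernel of $F$ takes the same value at the five points $c_j$.
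\end{example}

\section{Conclusion}\label{sec6}

On a planar convex body, monotonicity of pairs covers every uniquely solvable variational inequality. Under Assumption 1, strong monotonicity with a bi-Lipschitz kernel covers exactly those with a Lipschitz continuous solution map. From dimension three on, the existence of a kernel is a further restriction.

These results concern the existence and construction of kernels, and we make no claim about the cost of evaluating the resulting warped resolvents. We have not treated unbounded sets $C$. It also remains open whether the planar theorems hold with $N_C$ replaced by the subdifferential of a polyhedral norm, the type of set-valued term found in the examples of \cite{LDT}.

\end{document}
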